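# Weakly Supervised Multicalibration beyond Decontamination

Claude

*Autonomous unpublished manuscript*

## Abstract

Weakly supervised multicalibration currently relies on inverting a contamination matrix. When a label describes a pair or a bag, this matrix records only the one-point marginals of the data, and it can be singular even though the labels are informative. We ask what multicalibration costs when the tuples are kept intact. For every label channel on tuples of fixed size, with known class prior, we determine the minimax sample complexity up to constant factors. A single polynomial built from the channel gives the answer, and deterministic predictors attain it. For a fixed channel and polynomially many groups, the exponent of $1/\varepsilon$ is $3$ when decontamination is possible, and is one of $6,10,14,\dots,\infty$ otherwise. In contrast, a base predictor with a fixed positive covariance with the label restores the clean-label rate for every informative channel. For similarity labels near the balanced prior, one-point marginals are polynomially less efficient than pairs.

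## 1 Introduction

Multicalibration asks that predicted probabilities match label frequencies on every group in a given family [1, 2]. Futami and Ishida [3] showed how to estimate and enforce it without clean labels. They write the observed distributions as mixtures of the two class-conditionals, invert the mixing matrix, and boost on the corrected residuals.

Some of their observation models attach one label to a *pair* of points. In similar–dissimilar (SD) learning, the label says whether the two classes agree. Their SD rewrite keeps only the one-point marginals of the pairs and divides by $\pi_+-\pi_-$, so it is undefined for balanced classes. This raises a question. **Is a singular contamination matrix an obstacle to multicalibration, or only to the rewrite?** More quantitatively, how much is lost by discarding the pairing?

We answer this for arbitrary labels on $k$-tuples. The starting point is that *products* of label moments can be observable when the moments themselves are not. Any function correlated with the label, which we call an *anchor*, can fill all but one position of the product. This produces a pseudo-label for the remaining position. A weak anchor gives noisy pseudo-labels. However, a predictor needs many score levels only if its scores are widely spread, and a calibrated predictor with widely spread scores is itself a strong anchor.

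Our contributions are as follows. First, we give a product rewrite valid for every tuple channel (Theorem 1). Second, we determine the sample complexity of three tasks: post-processing a base predictor, returning two candidates of which one is multicalibrated, and returning a single predictor (Theorem 2). The bounds have no logarithmic gaps and are uniform over channels, so they also describe nearly singular models. Finally, we derive the optimal rates for SD pairs and classify the possible exponents (Corollaries 1 and 2).

Section 2 reviews related work and Section 3 fixes the model. Section 4 states the results, and Section 5 describes the algorithm. Proofs are in the appendices.

## 2 Related work

With clean labels and polynomially many groups, Collina et al. [4] proved that the sample complexity of multicalibration is $\widetilde\Theta(\varepsilon^{-3})$. Noarov and Roth [5] attained $\widetilde O(\varepsilon^{-3}+\varepsilon^{-2}\log|\mathcal C|)$ with deterministic predictors, and Okoroafor [6] studies the problem with an ERM oracle. These works concern individually labeled points, whereas our subject is $k\ge2$. We borrow the staircase instances of [4] and the pilot–online–rounding architecture of [5]. The online step uses exponential weights and randomizes between adjacent scores, as in [7]. Instance-adaptive rates for online multicalibration appear in [8].

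The closest work is [3], which builds on the decontamination framework of [9] and covers the pairwise rewrites of [10, 11]. Its boosting guarantee has order $\varepsilon^{-4}$ for finite witness classes, multiplied by the squared size of the correction coefficients.

For classification, Bao et al. [12] showed that a product identity for similarity labels recovers a decision boundary up to sign, even for balanced classes. They then choose the sign in a separate step when the classes are unbalanced. Our product rewrite and orientation step generalize these two ideas. Consistency and learnability under general aggregation are studied in [13, 14], and a degree-one rewrite for label proportions in [15]. None of [10–15] treats multicalibration. Our channel expansion is the biased Fourier expansion [16], and its lowest degree plays a role like that of the information exponent [17].

## 3 Preliminaries

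### 3.1 Multicalibration for binary classification

Let $(X,Y)\sim P$ on $\mathcal X\times\{0,1\}$. As in [3], the prior $\pi=P(Y=1)$ is known. Fix $0<\pi_0\le\min(\pi,1-\pi)$, and write
$$u(x)=P(Y=1\mid X=x)-\pi,\qquad m(g)=\mathbb E[g(X)u(X)]=\operatorname{Cov}(g(X),Y).$$
Let $\mathcal C$ be a class of at most $M$ functions $\mathcal X\to[0,1]$, where $M\ge2$, and put $L=\log M$. For real functions $t,g$ on $\mathcal X$, define
$$\operatorname{Err}_t(g)=\sup_{c\in\mathcal C,\ \|w\|_\infty\le1}\big|\mathbb E[c(X)\,w(g(X))\,(t(X)-g(X))]\big|.$$
The multicalibration error of $f:\mathcal X\to[0,1]$ is $\operatorname{MC}(f)=\operatorname{Err}_u(f-\pi)$. This is $\operatorname{MC}_{\mathcal C,\mathcal W}(f)$ of [3] with $\mathcal W$ containing all bounded measurable tests, so our upper bounds hold for every smaller $\mathcal W$. For a randomized predictor, the expectation also covers the prediction.

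### 3.2 Tuple supervision and decontamination

An observation is $(X_1,\dots,X_k,Z)$. The pairs $(X_i,Y_i)$ are i.i.d. from $P$, and given these pairs, $Z$ is drawn from a known channel $K(\cdot\mid Y_1,\dots,Y_k)$. The output space is arbitrary. This covers similarity labels, label proportions, multiple-instance labels, and their noisy versions.

Given $Z=z$, the point $X_i$ follows a mixture of the class-conditionals with weights $P(Y_i=\cdot\mid Z=z)$. These weight vectors are the rows of the one-point contamination matrix. It has rank two, so that decontamination is possible, exactly when $Z$ is not independent of some single $Y_i$.

**Definition 1.** Each quantity below is the least number of observations with which some learner succeeds with probability at least $2/3$, for all $\mathcal X$, all $P$ with prior $\pi$, and all $|\mathcal C|\le M$.

- $N$: the learner must return $f$ with $\operatorname{MC}(f)\le\varepsilon$.
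- $N_{\rm two}$: the learner returns two predictors, at least one of which must satisfy this bound.
- $N_{\rm post}(\rho)$: the learner returns one predictor, but is also given a base predictor $f_0:\mathcal X\to[0,1]$ with $m(f_0)\ge\rho$.

Unless stated otherwise, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $k$ and $\pi_0$. We use $1/0=\infty$.

## 4 Multicalibration under tuple supervision

### 4.1 Unified rewrite of products of moments

Let $\mu$ be the law of $Z$, which depends only on $K$ and $\pi$. For $S\subseteq[k]$, define the known quantities
$$U_i=\frac{Y_i-\pi}{\pi(1-\pi)},\qquad \varphi_S(Z)=\mathbb E\Big[\prod_{i\in S}U_i\,\Big|\,Z\Big],\qquad \omega_S=\|\varphi_S\|_{L^2(\mu)}.$$
Let $X_1',\dots,X_k'$ be the features of a second, independent observation, and write $\nabla_i g=g(X_i)-g(X_i')$.

**Theorem 1 (Product rewrite).** Given features $x=(x_1,\dots,x_k)$, the $\mu$-density of $Z$ is
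$$\ell_u(z\mid x)=\sum_{S\subseteq[k]}\varphi_S(z)\prod_{i\in S}u(x_i).\tag{1}$$
It is at most $\pi_0^{-k}$, and it is at least $2^{-k}$ if $\|u\|_\infty\le\pi_0/2$. For nonempty $S$, $i_0\in S$, and bounded functions $g_i$ and $a$,
$$\mathbb E\Big[\varphi_S(Z)\prod_{i\in S}\nabla_ig_i\Big]=\omega_S^2\prod_{i\in S}m(g_i),\tag{2}$$
$$\mathbb E\Big[\varphi_S(Z)\prod_{i\in S\setminus i_0}\nabla_ia\,\Big|\,X_{i_0}=x\Big]=m(a)^{|S|-1}\big(\omega_S^2\,u(x)+\langle\varphi_S,\varphi_{S\setminus i_0}\rangle_\mu\big).\tag{3}$$

For $|S|=1$, Eq. (2) is ordinary decontamination. Eq. (3) shows that an anchor $a$ turns any nonzero $\varphi_S$ into a pointwise pseudo-label, up to an affine map.

### 4.2 Sample complexity

Define
$$I(s)=\sum_{S\ne\emptyset}\omega_S^2s^{2|S|},\qquad I_{\rm odd}(s)=\sum_{|S|\text{ odd}}\omega_S^2s^{2|S|},$$
$$\Phi(\rho)=\sup_{\rho\le s\le1}\Big(\frac s\varepsilon+L\Big)\frac{s^2}{\varepsilon^2I(s)}.$$

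**Theorem 2 (Every tuple channel).** There is $\varepsilon_0=\varepsilon_0(\pi_0)>0$ such that, for every channel, all $0<\varepsilon\le\rho\le\varepsilon_0$, and all $M\ge\varepsilon^{-2}$,
$$N_{\rm post}(\rho)\asymp\Phi(\rho),\qquad N_{\rm two}\asymp\Phi(\varepsilon),\qquad N\asymp\Phi(\varepsilon)+\frac1{I_{\rm odd}(\varepsilon)}.$$
The upper bounds hold for all $0<\varepsilon\le\rho\le1$ and $M\ge2$, with deterministic predictors. The lower bounds hold even for randomized predictors.

Each factor has a direct meaning. A predictor whose scores spread over a range $s$ needs $s/\varepsilon$ levels. At that scale, pseudo-labels of variance $s^2/I(s)$ are available. The term $1/I_{\rm odd}(\varepsilon)$ is the cost of distinguishing $u$ from $-u$.

### 4.3 Three concrete applications

For binary $Z$ with $P(Z=1)=p\in(0,1)$, Eq. (1) shows that $\omega_S^2$, for $S\neq\emptyset$, is the squared coefficient of $\prod_{i\in S}u_i$ in $P(Z=1\mid x)$, divided by $p(1-p)$. Here $u_i=u(x_i)$.

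**SD learning.** Let $Z=\mathbf 1\{Y_1=Y_2\}$ and $\Delta=|2\pi-1|$. Then
$$P(Z=1\mid x)=\pi^2+(1-\pi)^2+(2\pi-1)(u_1+u_2)+2u_1u_2,$$
so $I(s)\asymp\Delta^2s^2+s^4$ and $I_{\rm odd}(s)\asymp\Delta^2s^2$. Observing only $(X_1,Z)$ gives independent draws from the one-point marginals used in [3]. This is a channel with $k=1$ and $I(s)\asymp\Delta^2s^2$. Substitution into Theorem 2 gives the following.

**Corollary 1.** In the range of Theorem 2, SD pairs satisfy
$$N_{\rm post}(\rho)\asymp\frac1{(\Delta+\rho)\varepsilon^3}+\frac L{(\Delta+\rho)^2\varepsilon^2}.$$
The same formula with $\rho=\varepsilon$ gives $N_{\rm two}$, and $N\asymp N_{\rm two}+\Delta^{-2}\varepsilon^{-2}$. With one-point marginals, all three quantities have order
$$\frac1{\Delta^2\varepsilon^3}+\frac L{\Delta^2\varepsilon^2}.$$

For fixed $\rho$, post-processing from pairs therefore attains the clean-label rate uniformly in $\Delta$, including $\Delta=0$. No method based on one-point marginals does so. Pairs also help without a base predictor. At $\Delta=\varepsilon$ and $M=\lceil\varepsilon^{-2}\rceil$, the cost falls from $\varepsilon^{-5}$ to $\varepsilon^{-4}\log(1/\varepsilon)$.

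**Fixed channels.** Let $d_{\min}$ be the least size of a nonempty $S$ with $\omega_S>0$, and let $d_{\rm odd}$ be the least odd such size, possibly infinite. Then $d_{\min}<\infty$ unless $Z$ is independent of the label vector. Decontamination is possible exactly when $d_{\min}=1$. For a fixed channel $I(s)\asymp s^{2d_{\min}}$ on $[0,1]$, and likewise for $I_{\rm odd}$, so Theorem 2 yields a classification.

**Corollary 2.** Fix $\pi$, a channel with $d_{\min}<\infty$, and $\rho\le\varepsilon_0$. Let $M\ge\varepsilon^{-2}$ be polynomial in $1/\varepsilon$. With constants depending on these choices:

1. $N_{\rm post}(\rho)\asymp\varepsilon^{-3}$.
2. If $d_{\min}=1$, then $N\asymp N_{\rm two}\asymp\varepsilon^{-3}$.
3. If $d_{\min}\ge2$, then $N_{\rm two}\asymp\varepsilon^{-2d_{\min}}\log(1/\varepsilon)$ and $N\asymp N_{\rm two}+\varepsilon^{-2d_{\rm odd}}$.

Thus the exponent of $N$ lies in $\{3,6,10,14,\dots,\infty\}$. Parities at $\pi=1/2$ realize every value.

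**Exactly one positive in three.** Let $k=3$, $\pi=1/3$, and $Z=\mathbf 1\{Y_1+Y_2+Y_3=1\}$. Then
$$P(Z=1\mid x)=\tfrac49-(u_1u_2+u_1u_3+u_2u_3)+3u_1u_2u_3.$$
The one-point marginals carry no label information. Nevertheless, in the setting of Corollary 2, post-processing costs $\varepsilon^{-3}$, two candidates cost $\varepsilon^{-4}\log(1/\varepsilon)$, and a single predictor costs $\varepsilon^{-6}$.

## 5 Post-processing method

A procedure that always uses $1/\varepsilon$ score levels pays for $1/\varepsilon$ levels even when the anchor is weak. We need one that pays only for the spread of its own output.

**Proposition 1 (Spread-adaptive multicalibration).** Let $\mathcal X$ be finite and $|\mathcal C|\le M+1$. Let $(X,T)$ satisfy
$$t(x):=\mathbb E[T\mid X=x]\in[-2,2],\qquad |T|\le V,\qquad \mathbb E[T^2\mid X]\le V,$$
where $V\ge9$. Let $s\le1$ be a power of two, $0<\zeta\le s$, and $0<\delta<1$. From $O(\delta^{-6}V(s/\zeta+L)/\zeta^2)$ copies of $(X,T)$, one can construct $g:\mathcal X\to[-2,2]$ such that, with probability at least $1-\delta$,
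$$\operatorname{Err}_t(g)\le\zeta\big(1+\mathbb E|g(X)|/s\big).$$

No assumption is made on the spread of $t$. If $\mathbb E|g|\lesssim s$, the output is multicalibrated. Otherwise $\operatorname{sign}g$ is a stronger anchor. Call a scale $s$ *linear* if singletons contribute at least half of $I(s)$. Linear scales need no anchor.

**Algorithm 1 (Anchored multicalibration).**

*Input:* $\varepsilon$, a number $\rho\ge\varepsilon/2$, and $a:\mathcal X\to[-1,1]$ with $|m(a)|\ge\rho$.

1. Let $s$ be the largest power of two not exceeding $\rho$. If $[s,1]$ contains a linear power of two, replace $s$ by the largest one.
2. Choose a nonempty $S$ maximizing $\omega_Ss^{|S|}$, restricting to singletons if $s$ is linear.
3. On fresh data, estimate $|m(a)|$ by (2) and form pseudo-labels by (3). Apply Proposition 1 with $\zeta=\varepsilon/400$ to obtain $g$.
4. Estimate $\mathbb E|g|$ to within $s$. If the estimate is at most $4s$, return $g$. Otherwise set $a\leftarrow\operatorname{sign}g$ and $s\leftarrow2s$, and go to step 2.

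The two candidates $f_\pm$ are $\pi\pm g$, clipped to $[0,1]$. For post-processing we start from $a=f_0$ and return $f_+$.

Adding $1$ and $f_0$ to $\mathcal C$ also preserves the Brier score, since $\operatorname{MC}(f)\le\varepsilon$ then gives
$$\mathbb E(Y-f)^2-\mathbb E(Y-f_0)^2\le2\,\mathbb E[(f_0-f)(Y-f)]\le4\varepsilon.$$

## 6 Conclusion and limitations

We determined the sample complexity of multicalibration for every label channel on i.i.d. tuples. Without a base predictor, decontamination characterizes the fixed channels that attain the clean-label rate, although many singular channels still permit multicalibration. With a positively correlated base predictor, every informative channel attains that rate.

The analysis assumes binary labels, a known prior and a known channel. We have not optimized the dependence on $k$, $\pi_0$ or the failure probability. The results are statistical, and we make no claim about running time or empirical performance.

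## References

1. U. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. ICML, 2018.
2. P. Gopalan, M. Kim, M. Singhal, S. Zhao. Low-degree multicalibration. COLT, 2022.
3. F. Futami, T. Ishida. Unified approach for weakly supervised multicalibration. arXiv:2605.09857.
4. N. Collina, J. Lu, G. Noarov, A. Roth. The sample complexity of multicalibration. arXiv:2604.21923.
5. G. Noarov, A. Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557.
6. P. Okoroafor. The sample complexity of multicalibration with an ERM oracle. arXiv:2610.14363.
7. V. Gupta, C. Jung, G. Noarov, M. Pai, A. Roth. Online multivalid learning: Means, moments, and prediction intervals. ITCS, 2022.
8. Z. Huang, J. Morgenstern, A. Roth, C. J. Zhang. Instance-adaptive online multicalibration. arXiv:2605.09273.
9. C.-K. Chiang, M. Sugiyama. Unified risk analysis for weakly supervised learning. TMLR, 2025.
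10. H. Bao, G. Niu, M. Sugiyama. Classification from pairwise similarity and unlabeled data. ICML, 2018.
11. T. Shimada, H. Bao, I. Sato, M. Sugiyama. Classification from pairwise similarities/dissimilarities and unlabeled data via empirical risk minimization. arXiv:1904.11717.
12. H. Bao, T. Shimada, L. Xu, I. Sato, M. Sugiyama. Pairwise supervision can provably elicit a decision boundary. AISTATS, 2022.
13. Y. Zhang, N. Charoenphakdee, Z. Wu, M. Sugiyama. Learning from aggregate observations. NeurIPS, 2020.
14. K. Wang, E. Tsamoura, D. Roth. On learning latent models with multi-instance weak supervision. arXiv:2306.13796.
15. R. Busa-Fekete, H. Choi, T. Dick, C. Gentile, A. Muñoz Medina. Easy learning from label proportions. arXiv:2302.03115.
16. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
17. G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. JMLR, 2021.
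18. N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. J. Algorithms, 1986.

## A Proof of Theorem 1

The likelihood ratio of $Y_i$ given $X_i=x_i$, relative to its marginal law, is $1+u(x_i)U_i$. Hence
$$\ell_u(z\mid x)=\mathbb E\Big[\prod_{i=1}^k(1+u(x_i)U_i)\,\Big|\,Z=z\Big],$$
and expanding the product gives (1). Each factor lies in $[0,1/\pi_0]$. Since $|U_i|\le1/\pi_0$, each is at least $1/2$ when $\|u\|_\infty\le\pi_0/2$.

By (1), the left side of (2) equals
$$\sum_{R\subseteq[k]}\langle\varphi_S,\varphi_R\rangle_\mu\ \mathbb E\Big[\prod_{i\in R}u(X_i)\prod_{i\in S}\nabla_ig_i\Big].$$
The expectation factors over $i$. We have $\mathbb Eu(X_i)=\mathbb E\nabla_ig_i=0$ and $\mathbb E[u(X_i)\nabla_ig_i]=m(g_i)$, so only $R=S$ survives. For (3), the same argument conditional on $X_{i_0}$ leaves $R=S$ and $R=S\setminus i_0$. ∎

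We will also use the consequences
$$|\varphi_S|\le\pi_0^{-k},\qquad \mathbb E[\varphi_S(Z)^2\mid X_1,\dots,X_k]\le\pi_0^{-k}\omega_S^2.\tag{4}$$
In particular, $I(s)\lesssim s^2$ for $s\le1$. Also $I(2s)\le4^kI(s)$, and likewise for $I_{\rm odd}$. Changing $s$, $\rho$ or $\varepsilon$ by a constant factor therefore changes our bounds only by a constant factor.

## B Proof of Proposition 1

We use $e^z\le1+z+z^2$ for $|z|\le1$, and the following consequence of Jensen's inequality for finitely many random variables $A_b$:
$$\mathbb E\max_b(A_b)_+\le\log\Big(1+\sum_b\mathbb Ee^{A_b}\Big).\tag{5}$$
Let $\beta$ be the largest power of two not exceeding $c_1\delta^2\zeta$, where $c_1\le1/12$ is a small absolute constant. Put $n=\lceil V(s/\beta+L)/\beta^2\rceil$ and $p_x=P(X=x)$. We use $2n$ samples.

**Step 1: grid and tests.** Let $h_j=2^j\beta$. Define
$$G_0=\beta\mathbb Z\cap[-s,s],\qquad G_j=h_j\mathbb Z\cap\{2^{j-1}s<|v|\le2^js\}\quad\text{for }1\le j\le\log_2(2/s).$$
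Let $G=\bigcup_jG_j$, which contains $\pm2$. For $v\in G_j$, put $h(v)=h_j$ and $\lambda(v)=\lambda_j:=2^{j/2}n\beta/V$. Then
$$|G_j|\le3s/\beta,\qquad h(v)\le1/6,\qquad h(v)\le\beta(1+2|v|/s),\tag{6}$$
and the neighbors of $v$ in $G$ are within $2h(v)$ of it.

Use the first $n$ samples as a pilot. Let $n_x$ count the occurrences of $x$. Let $\hat t(x)$ be the mean of their $T$-values, clipped to $[-2,2]$, or $0$ if $n_x=0$. With $\operatorname{clip}$ denoting projection onto $[-1,1]$, define
$$b^*(x,v)=\operatorname{clip}\Big(\lambda(v)\frac{n_x}n\big(\hat t(x)-v\big)\Big).$$
Let $\mathcal B$ consist of $b^*$ and all functions $c(x)w(v)$ with $c\in\mathcal C$ and $w\in\{\pm1\}^G$. Let $\mathcal B_j=\{b\,\mathbf 1\{v\in G_j\}:b\in\mathcal B\}$. Then $\log|\mathcal B_j|\lesssim s/\beta+L$.

**Step 2: a randomized predictor.** Condition on the pilot and process the remaining samples $(X_l,T_l)$ in order. At round $l$ we draw $v_l\sim Q^{(l)}_{X_l}$, where the rule $Q^{(l)}$ depends only on the past. Put $\eta_j=h_j/V$. For $b\in\mathcal B_j$, define
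$$\xi_l^{j,b}=b(X_l,v_l)(T_l-v_l)-6h_j\mathbf 1\{v_l\in G_j\}.$$
Before round $l$, set
$$W_{j,b}=\frac{\exp\big(\eta_j\sum_{l'<l}\xi_{l'}^{j,b}\big)}{2^{j+1}|\mathcal B_j|},\qquad F(x,v)=\sum_j\sum_{b\in\mathcal B_j}W_{j,b}\,\eta_j\,b(x,v).$$
If $F(x,2)\ge0$, the rule predicts $2$. Otherwise, if $F(x,-2)\le0$, it predicts $-2$. In the remaining case there are adjacent grid points $v',v''$ with $F(x,v')>0\ge F(x,v'')$, and it mixes them so that $\mathbb E_vF(x,v)=0$. In every case,
$$\mathbb E_v[F(x,v)(t(x)-v)]\le2\,\mathbb E_v[h(v)|F(x,v)|].\tag{7}$$
Indeed, the left side is nonpositive in the first two cases, and in the third we may replace $t(x)$ by $v'$.

The variable $\xi_l^{j,b}$ vanishes unless $v_l\in G_j$. It satisfies $|\eta_j\xi_l^{j,b}|\le2h_j\le1$. Given the past and $(X_l,v_l)$, its second moment is at most $(\sqrt V+3)^2\le4V$. So given $(X_l,v_l)=(x,v)$ with $v\in G_j$, the expected increase of the total weight is at most
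$$\sum_{b\in\mathcal B_j}W_{j,b}\,\eta_j\big[b(x,v)(t(x)-v)-2h_j\big]\le F(x,v)(t(x)-v)-2h(v)|F(x,v)|.$$
By (7), the total weight is a supermartingale. Thus $A_{j,b}=\eta_j\sum_l\xi_l^{j,b}$ satisfies $\sum_b\mathbb Ee^{A_{j,b}}\le2^{j+1}|\mathcal B_j|$.

The same moment bounds give $\mathbb Ee^{A'_{j,b}}\le1$ for
$$A'_{j,b}=\eta_j\sum_l\Big(\mathbb E[\xi_l^{j,b}\mid\text{past}]-\xi_l^{j,b}-4h_jP(v_l\in G_j\mid\text{past})\Big).$$
Let $Q=n^{-1}\sum_lQ^{(l)}$, and let $\mathbb E_Q$ average over a fresh $X$ and $v\sim Q_X$. Then
$$A_{j,b}+A'_{j,b}=n\eta_j\,\mathbb E_Q\big[b\,(t-v)-10h_j\mathbf 1\{v\in G_j\}\big].$$
Divide by $n\eta_j$, sum over $j$, and apply (5). For all $b\in\mathcal B$ simultaneously,
$$\mathbb E_Q[b\,(t-v)]\le10\,\mathbb E_Qh+\Xi_1,\tag{8}$$
where $\Xi_1\ge0$ and $\mathbb E\Xi_1\lesssim\sum_j(s/\beta+L+j)/(n\eta_j)\lesssim\beta$.

**Step 3: the extra test controls heavy atoms.** Let $H(\alpha,y)=\min(\alpha y^2,|y|)$. For $\alpha\ge0$ and real $y,z$,
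$$H(\alpha,y)\le2y\operatorname{clip}(\alpha(y+z))+16\alpha z^2.\tag{9}$$
If $|z|\le|y|/2$, the first term on the right suffices. Otherwise $H(\alpha,y)\le4\alpha z^2$ and $|y\operatorname{clip}(\alpha(y+z))|\le6\alpha z^2$.

Define
$$D_x=n_x(\hat t(x)-t(x))^2/V,\qquad D_x'=np_x\mathbf 1\{n_x<np_x/2\}.$$
Both have second moments bounded by an absolute constant. For $D_x'$, this follows from $P(n_x<np_x/2)\le e^{-np_x/8}$. If $n_x\le V$, then $D_x\le16$. If $n_x>V$, the conditional fourth moment of $\hat t(x)-t(x)$ is at most $3V^2/n_x^2+4V^3/n_x^3\le7V^2/n_x^2$.

For $v\in G_j$, put $y=t(x)-v$, $z=\hat t(x)-t(x)$ and $\alpha=\lambda_jn_x/n$. Split according to whether $n_x\ge np_x/2$, use $|y|\le4$, and then apply (9):
$$\begin{aligned}
H(\lambda_jp_x,y)&\le2H(\alpha,y)+16\cdot2^{j/2}\beta D_x'\\
&\le4y\,b^*(x,v)+32\cdot2^{j/2}\beta(D_x+D_x')\\
&\le4y\,b^*(x,v)+32h_j+16\beta(D_x^2+D_x'^2).
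\end{aligned}$$
Applying (8) to $b^*$ gives
$$\Lambda:=\mathbb E_QH\big(\lambda(v)p_X,\,t(X)-v\big)\le72\,\mathbb E_Qh+4\Xi_1+\Xi_2,\tag{10}$$
where $\Xi_2=16\beta\sum_xp_x(D_x^2+D_x'^2)$ has mean $O(\beta)$.

**Step 4: rounding.** Condition on the construction so far, and draw $g(x)\sim Q_x$ independently for each $x$. For the analysis, enlarge $\mathcal B$ by a test $b^\circ$ with $|b^\circ|\le1$ and
$$b^\circ(x,v)(t(x)-v)=|t(x)|-|v|.$$
Enlarge each $\mathcal B_j$ accordingly. Call $(x,v)$ *small* if $\lambda(v)p_x|t(x)-v|\le1$, and *large* otherwise. For $b\in\mathcal B_j$, put
$$\psi_x=p_x\,b(x,g(x))\,(t(x)-g(x))\,\mathbf 1\{(x,g(x))\text{ is small}\}.$$
Since $|\lambda_j\psi_x|\le1$, independence gives
$$\mathbb E\exp\Big(\lambda_j\sum_x\big(\psi_x-\mathbb E\psi_x-\lambda_j\mathbb E\psi_x^2\big)\Big)\le1.$$
Apply (5) and sum over $j$. The variance terms total at most the contribution of small pairs to $\Lambda$. The large pairs omitted from the means cost at most the rest of $\Lambda$. Hence, for all $b\in\mathcal B$,
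$$\sum_xp_x\,b(x,g(x))(t(x)-g(x))\le\mathbb E_Q[b\,(t-v)]+\Lambda+\hat\Lambda+\Xi_3.\tag{11}$$
Here $\Xi_3\ge0$ has mean $\lesssim\sum_j(s/\beta+L)/\lambda_j\lesssim\beta$, and
$$\hat\Lambda=\sum_xp_x|t(x)-g(x)|\,\mathbf 1\{(x,g(x))\text{ is large}\}$$
has conditional mean at most $\Lambda$.

By Markov's inequality, with probability at least $1-\delta$ we have both $\Xi_1+\Xi_2+\Xi_3\lesssim\beta/\delta$ and $\hat\Lambda\le2\Lambda/\delta$. Write $\bar v=\mathbb E_Q|v|$. By (6) and (10), for small enough $c_1$,
$$\Gamma:=10\,\mathbb E_Qh+\Xi_1+\Lambda+\hat\Lambda+\Xi_3\le\frac\zeta2\Big(1+\frac{\bar v}s\Big).$$
The supremum defining $\operatorname{Err}_t(g)$ is attained at a sign-valued $w$, so (8) and (11) give $\operatorname{Err}_t(g)\le\Gamma$.

Finally, (11) for $b^\circ$ gives $\bar v\le\mathbb E|g|+\Gamma\le\mathbb E|g|+(s+\bar v)/2$, where $\mathbb E|g|=\sum_xp_x|g(x)|$. Therefore $s+\bar v\le2(s+\mathbb E|g|)$, and $\Gamma\le\zeta(1+\mathbb E|g|/s)$. ∎

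## C Proof of the upper bounds in Theorem 2

Assume $I\not\equiv0$, since otherwise there is nothing to prove.

Round every $c\in\mathcal C$, and $f_0$ if it is given, down to a multiple of $\varepsilon/2$. Replace $x$ by its vector of rounded values. The observation model is preserved, because $Z$ depends only on the labels. Rounding changes multicalibration errors and $m(f_0)$ by at most $\varepsilon/2$. After halving $\varepsilon$ and $\rho$, we may thus assume that $\mathcal X$ is finite. We also add the constant $1$ to $\mathcal C$.

### C.1 One stage

**Lemma 1.** Let $s\le1$ be a power of two, $0<\zeta\le s/2$, and $0<\delta<1$. Let $S$ have size $q\ge1$ and satisfy $\omega_S^2s^{2q}\ge2^{-k-1}I(s)$. Let $|a|\le1$, and if $q\ge2$ assume $|m(a)|\ge s$. Put $\sigma=\operatorname{sign}(m(a))^{q-1}$, with $\sigma=1$ if $q=1$. Using
$$O\Big(\delta^{-6}\Big(\frac s\zeta+L\Big)\frac{s^2}{\zeta^2I(s)}\Big)$$
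observations, one can construct $g$ such that, with probability at least $1-\delta$,
$$\operatorname{Err}_{\sigma u}(g)\le4\zeta(1+\mathbb E|g|/s).$$

*Proof.* Let $V_s=s^2/I(s)$. Then $V_s\gtrsim1$ and $\omega_S^{-2}s^{2-2q}\lesssim V_s$.

Suppose first that $q\ge2$. By (2) and (4), the statistic $\omega_S^{-2}\varphi_S(Z)\prod_{i\in S}\nabla_ia$ has mean $m(a)^q$ and variance $O(\omega_S^{-2})$. Let $\hat A$ be the average of $O(V_s/(\delta\zeta^2))$ copies. By Chebyshev's inequality, with probability at least $1-\delta/3$,
$$|\hat A/m(a)^q-1|\le\zeta/(2s).$$
Put $\hat m=|\hat A|^{1/q}$ and $\kappa=(m(a)/\hat m)^{q-1}$. Since $|\kappa|$ lies between $1$ and $|m(a)^q/\hat A|$,
$$\operatorname{sign}\kappa=\sigma,\qquad \big||\kappa|-1\big|\le\zeta/s\le\tfrac12,\qquad \hat m^{q-1}\ge s^{q-1}/2.$$
For $q=1$, these statements hold with $\hat m=\kappa=1$.

Choose $i_0\in S$ and define
$$T_0=\frac{\varphi_S(Z)\prod_{i\in S\setminus i_0}\nabla_ia}{\omega_S^2\,\hat m^{q-1}}.$$
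By (3), $\mathbb E[T_0\mid X_{i_0}=x]=\kappa u(x)+\mathbb ET_0$. By (4), both $|T_0|$ and $\mathbb E[T_0^2\mid X_{i_0}]$ are $O(V_s)$.

A further $O(V_s/(\delta\zeta^2))$ copies estimate $\mathbb ET_0$ to within $\zeta$, with probability at least $1-\delta/3$. The estimate is then $O(\sqrt{V_s})$. Subtracting it from $T_0$ gives a variable $T$ with conditional mean $t=\kappa u+t_0$, where $t_0$ is a constant and $|t_0|\le\zeta$.

Proposition 1 applies to fresh copies of $(X_{i_0},T)$, with $V=O(V_s)$ and failure probability $\delta/3$. Its output satisfies the identity
$$|\kappa|(\sigma u-g)=(t-g)-t_0+(1-|\kappa|)g.$$
Therefore $\operatorname{Err}_{\sigma u}(g)\le2\big[\zeta(1+\mathbb E|g|/s)+\zeta+\zeta\,\mathbb E|g|/s\big]$, as claimed. ∎

### C.2 Analysis of Algorithm 1

**Lemma 2.** Algorithm 1 uses $O(\Phi(\rho))$ observations. With probability at least $0.9$, it returns $g$ with $\operatorname{Err}_u(\sigma g)\le\varepsilon/16$ for some $\sigma\in\{\pm1\}$. If the initial anchor has $m(a)>0$, then $\sigma=1$.

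*Proof.* Let $s_i=2^is_0$ be the scale at stage $i\ge0$. Since $s_0\ge\rho/2\ge\varepsilon/4$, we have $\zeta\le s_i/100$. At stage $i$, give Lemma 1 and the estimate in step 4 failure probability $\delta_i=1/(40(i+1)^2)$ each. These probabilities sum to less than $0.1$. Step 4 needs $O(1/(\delta_is_i^2))$ observations, which is within the budget of Lemma 1. If the scale ever exceeds $1$, stop arbitrarily.

Suppose no failure occurs. The hypotheses of Lemma 1 hold at stage $0$, because either $S$ is a singleton or $s_0\le\rho$.

If the algorithm stops at scale $s$, then $\mathbb E|g|\le5s$. Hence
$$\operatorname{Err}_u(\sigma g)=\operatorname{Err}_{\sigma u}(g)\le24\zeta\le\varepsilon/16.$$
If it continues, then $\mathbb E|g|\ge3s$. The witness $c=1$, $w=\operatorname{sign}$ gives
$$\sigma\,m(\operatorname{sign}g)\ge\mathbb E|g|-\frac{s+\mathbb E|g|}{25}\ge2s.$$
So the new anchor is valid at scale $2s$, and $2s\le1$. The algorithm must therefore stop at a scale of at most $1$. By induction, a positive initial covariance makes every anchor positive and every $\sigma$ equal to $1$.

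It remains to bound the cost. If $s_1\le1$, then $s_1$ is not linear, so sets of size at least two contribute at least half of $I(s_1)$. For $i\ge1$, this gives
$$I(s_i)\ge16^{i-1}I(s_1)/2\ge16^iI(s_0)/32.$$
Meanwhile $(s_i/\varepsilon+L)s_i^2\le8^i(s_0/\varepsilon+L)s_0^2$. The total cost is thus at most a constant times
$$\sum_{i\ge0}(i+1)^{12}2^{-i}\Big(\frac{s_0}\varepsilon+L\Big)\frac{s_0^2}{\varepsilon^2I(s_0)}\lesssim\Phi(\rho).\qquad∎$$

### C.3 The three tasks

Clipping a real-valued predictor $F$ to $[0,1]$ at most doubles its error. Indeed, the witness $c=1$, $w(F)=\mathbf 1\{F<0\}-\mathbf 1\{F>1\}$ shows that the expected clipping distance is at most the error of $F$. Moreover, every test of the clipped score is a test of $F$.

**Post-processing.** Apply Lemma 2 with $a=f_0$ and return $f_+$.

**Two candidates.** Choose a nonempty $S$ maximizing $\omega_S\varepsilon^{|S|}$, and let $q=|S|$. Using (2) and median-of-means, estimate $m(c)^q$ to within $\varepsilon^q/4$ for all $c\in\mathcal C$. This succeeds with probability at least $0.95$ using $O(L/I(\varepsilon))\le O(\Phi(\varepsilon))$ observations.

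If every estimate has magnitude at most $3\varepsilon^q/4$, then $\max_c|m(c)|\le\varepsilon$, and we return the constant predictor $\pi$. Otherwise we have found $c$ with $|m(c)|\ge\varepsilon/2$. Apply Lemma 2 with $a=c$ and $\rho=\varepsilon/2$, and return $f_\pm$.

**One predictor.** It remains to choose between $f_+$ and $f_-$, assuming $I_{\rm odd}\not\equiv0$. Take an odd-sized $S$ maximizing $\omega_S\varepsilon^{|S|}$. Estimate $m(\operatorname{sign}g)^{|S|}$ by (2) from $O(1/I_{\rm odd}(\varepsilon))$ fresh observations, and return the candidate indexed by the sign of the estimate.

If $\mathbb E|g|\le\varepsilon/8$, both candidates have error at most $2(\varepsilon/16+2\mathbb E|g|)\le\varepsilon$. Otherwise $\sigma\,m(\operatorname{sign}g)\ge\varepsilon/16$, and by Chebyshev's inequality the estimated sign equals $\sigma$ with probability at least $0.95$. The total failure probability is at most $0.2$. ∎

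## D Proof of the lower bounds in Theorem 2

Take $\varepsilon_0=\min(2^{-32},\pi_0/25600)$ and $\gamma=100\varepsilon$.

### D.1 A common testing argument

Consider two distributions with the same feature marginal and centered regression functions $u,u'$, both bounded by $s\le\pi_0/2$. For nonempty $S$,
$$\Big|\prod_{i\in S}u(x_i)-\prod_{i\in S}u'(x_i)\Big|\le k\,s^{|S|-1}\|u-u'\|_\infty.$$
By Theorem 1 and $\mathrm{KL}\le\chi^2$, the laws of one observation satisfy
$$\mathrm{KL}\le2^k\,\mathbb E\!\int(\ell_u-\ell_{u'})^2\,d\mu\lesssim\|u-u'\|_\infty^2\,\frac{I(s)}{s^2}.\tag{12}$$

Fix $s\in[\rho,1]$, and put $\tau=\max(\pi_0s/4,\,6400\rho)$. Then $\tau\asymp s$ and $64\gamma\le\tau\le\pi_0/4$. Let $X$ be uniform on $\{\pm1,\dots,\pm d\}$, where $d\ge32$. For $\theta\in\{0,1\}^d$, define
$$u_\theta(\pm i)=\pm(b_i+\gamma\theta_i),$$
with offsets $b_i\in[\tau,2\tau-\gamma]$ chosen below. Each such distribution has prior exactly $\pi$. The base predictor $f_0=\mathbf 1\{x>0\}$ has $m(f_0)\ge\tau/2\ge\rho$ under each of them.

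By the Gilbert–Varshamov bound, there is $\Theta\subseteq\{0,1\}^d$ with $|\Theta|\ge e^{d/8}$ and pairwise Hamming distances at least $d/4$. Suppose that $\mathcal C$ has the following property:

> $(\ast)$ No predictor, even a randomized one, has error at most $\varepsilon$ under two distinct elements of $\Theta$.

Consider a successful learner that is given $f_0$ and may return two candidates. Choosing a candidate at random identifies $\theta$ with probability at least $1/3$. Fano's inequality gives $n\max\mathrm{KL}\ge d/24-\log2\ge d/60$. By (12),
$$n\gtrsim\frac{d\,s^2}{\varepsilon^2I(s)}.\tag{13}$$
We now establish $(\ast)$ with $d\asymp L$ and with $d\asymp s/\varepsilon$. Taking the supremum over $s$ in (13) then proves $N_{\rm post}(\rho)\gtrsim\Phi(\rho)$. Taking $\rho=\varepsilon$ proves $N\ge N_{\rm two}\gtrsim\Phi(\varepsilon)$.

### D.2 The number of groups

Take $d=\lfloor\log_4M\rfloor\ge32$ and $b_i=\tau$. Let $\mathcal C$ contain the indicators of all $4^d\le M$ subsets.

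For distinct $\theta,\theta'\in\Theta$, take $c=\mathbf 1\{u_\theta>u_{\theta'}\}$ and $w=1$. The residuals of any predictor under the two distributions differ by
$$\mathbb E[c\,(u_\theta-u_{\theta'})]\ge\gamma/8>2\varepsilon.$$
This proves $(\ast)$.

### D.3 The number of score levels

Take $d=\lfloor\tau/(2\gamma)\rfloor\ge32$ and $b_i=\tau+2\gamma(i-1)$. For each $\theta$, the $2d$ values of $u_\theta$ are $\gamma$-separated.

There is a multiset of at most $32d^2$ sign vectors $\chi\in\{\pm1\}^{2d}$ whose uniform distribution has unbiased, four-wise independent coordinates [18]. Let $\mathcal C$ contain $1$ and all functions $(1+\chi)/2$. Since $d\le1/(1600\varepsilon)$, we have $|\mathcal C|\le\varepsilon^{-2}\le M$.

Suppose a randomized predictor has error at most $\varepsilon$ under $\theta$. Let $v$ denote its prediction minus $\pi$. Let $q_x(v)$ be the conditional density of $v$ with respect to a common dominating measure $\nu$, and put
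$$B(x,v)=\frac1{2d}\,q_x(v)\,(u_\theta(x)-v).$$
Each $\chi$ equals $2c-1$ for some $c\in\mathcal C$, so $\int|\sum_x\chi(x)B(x,v)|\,d\nu\le3\varepsilon$.

For fixed $v$, the sum $W=\sum_x\chi(x)B(x,v)$ satisfies $\mathbb E_\chi W^2=\|B(\cdot,v)\|_2^2$ and $\mathbb E_\chi W^4\le3\|B(\cdot,v)\|_2^4$. Hölder's inequality gives $\mathbb E_\chi|W|\ge\|B(\cdot,v)\|_2/\sqrt3$. Hence
$$\int\|B(\cdot,v)\|_2\,d\nu\le3\sqrt3\,\varepsilon.$$
Now set
$$J(x,v)=\operatorname{sign}(u_\theta(x)-v)\,\min\Big(1,\frac\gamma{|u_\theta(x)-v|}\Big).$$
Separation gives $\|J(\cdot,v)\|_2^2\le2(1+\sum_{l\ge1}l^{-2})<16/3$. By Cauchy–Schwarz,
$$\mathbb E\min(|u_\theta(X)-v|,\gamma)=\int\sum_xJ(x,v)B(x,v)\,d\nu\le12\varepsilon.$$
If the same predictor also had error at most $\varepsilon$ under another $\theta'\in\Theta$, the triangle inequality would give
$$25\varepsilon=\gamma/4\le\mathbb E\min(|u_\theta-u_{\theta'}|,\gamma)\le24\varepsilon.$$
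This contradiction proves $(\ast)$.

### D.4 Orientation

Let $X$ be uniform on $\{\pm1\}$, let $u(x)=\gamma x$, and take the single group $\mathbf 1\{x=1\}$. With $w=1$, the residuals of any predictor under $u$ and $-u$ differ by $\gamma>2\varepsilon$. A learner that has no base predictor and returns one predictor must therefore distinguish the two cases with probability at least $2/3$.

By (1),
$$\ell_u-\ell_{-u}=2\sum_{|S|\text{ odd}}\varphi_S\prod_{i\in S}u(x_i).$$
The first inequality in (12) then gives $\mathrm{KL}\lesssim I_{\rm odd}(\gamma)\lesssim I_{\rm odd}(\varepsilon)$. Pinsker's inequality requires $n\,\mathrm{KL}\ge2/9$, so $N\gtrsim1/I_{\rm odd}(\varepsilon)$. If $I_{\rm odd}\equiv0$, the two observation laws coincide and $N=\infty$. ∎
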